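\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\muR}{\mu_\mathrm{R}}
\newcommand{\muD}{\mu_\mathrm{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eop}{\hfill\rule{4pt}{8pt}}
\begin{document}

\title{A Longer Refreshing Window Can Destabilize a Mobile Edge Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In freshness-aware edge caching, a requested item is fetched again if its Age of Information (AoI) has reached a refreshing window. Longer windows are meant to trade freshness for lower delay. We show that they can sacrifice both. For a single FIFO channel with Poisson requests, we study the service capacity, the request rate that separates finite from infinite average delay. With one item, the capacity increases with the window. With three equally popular items and unit fetching time, changing the windows from $(2,3,4)$ to $(2,w,4)$, for any fixed $3<w\le4$, turns a capacity linear in the delivery rate into one that tends to $3$ as this rate grows. With exponential fetching and delivery times, we construct instances in which an arbitrarily small relative increase of one window divides the capacity by an arbitrarily large factor. These instances need very many items and highly skewed popularity. The proof shows that slowing one server of an ordered-entry loss system, with Poisson arrivals and constant holding times, can reduce the loss probability by any factor. Finally, exponentially distributed windows make the capacity monotone, at the cost of the hard bound on the age.
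\end{abstract}

\begin{IEEEkeywords}
mobile edge caching, age of information (AoI), delay, stability, Belady's anomaly, loss system
\end{IEEEkeywords}

\section{Introduction}

A base station (BS) that caches dynamic content must divide its channel between fetching new versions and delivering them. Zhang, Wang, Luo, Ma and Zhou \cite{Zhang} proposed a simple rule for this purpose. Each item has a refreshing window, and a request triggers a fetch when the cached copy has outlived it. Under their M/M/1 approximation, enlarging any window raises the AoI, lowers the delay and relaxes the stability condition. Their optimization of the windows rests on this tradeoff.

This work asks whether the scheme itself has the property: \emph{if the operator tolerates staler content, is the queue at least no worse off?} A longer window does postpone the next fetch of its own item. However, a fetch blocks the channel while all other copies age, so one window affects the timing of every item. The approximation treats each item separately and cannot detect this effect.

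The answer is negative, and the loss has no uniform bound. Let $\muR$ and $\muD$ be the fetching and delivery rates. Delivery times are exponential throughout. Our contributions are as follows:
\begin{itemize}
\item We show that the saturated throughput separates finite from infinite average delay. For one item it has a closed form and increases with the window (Theorem~1).
\item With constant fetching time and three equally popular items, a longer window can divide this capacity by a factor of order $\muD/\muR$. No instance has a larger order (Theorem~2).
\item With exponential fetching times, as in \cite{Zhang}, an arbitrarily small relative increase of one window can divide the capacity by any prescribed factor, for a suitable catalog, popularity and delivery rate (Theorem~4). The main step is a paradox for the classical ordered-entry loss system (Theorem~3).
\item If each fetch draws an exponential window, the capacity is nondecreasing in every mean window (Theorem~5).
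\end{itemize}

Section~\ref{sec_review} discusses earlier work, and Section~\ref{sec_model} gives the model. Section~\ref{sec_capacity} analyzes the capacity. Sections~\ref{sec_constant} and \ref{sec_exponential} prove the two anomalies, Section~\ref{sec_random} treats randomized windows, and Section~\ref{sec_conclusions} concludes.

\section{Literature Review}
\label{sec_review}

The interplay of freshness and delay studied in \cite{Zhang} has also been examined for vehicular networks \cite{ZhangV} and for queue-aware scheduling based on Lyapunov drift \cite{Li}. When fetches carry a price and items do not compete for a channel, time thresholds are optimal for pull-based caching \cite{Abolhassani}. These works design and evaluate policies. We are not aware of a result on whether the capacity of the window scheme is monotone.

The closest phenomenon is Belady's anomaly, in which FIFO paging faults more often with a larger memory \cite{Belady}. Fornai and Iv\'anyi proved that the ratio is unbounded, using a crafted request string that steers the larger memory into a bad cycle \cite{Fornai}. Theorem~2 also exhibits a bad cycle, but the cache enters it by itself under independent requests. Its underlying slotted model, in which an item rests for a fixed time after each use, is that of blocking bandits \cite{Basu}. Other nonmonotone effects in caches have different causes. Under nearly periodic requests, the hit probability of a time-to-live cache need not be monotone in the fetch delay \cite{Elsayed}. Contention on an eviction list can make throughput fall as the hit ratio rises \cite{Qiu}.

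For ordered-entry queues with exponential servers, stochastic comparisons of entry orders are given in \cite{SY}. Known paradoxes in systems with losses use service times that are not i.i.d.\ \cite{Whitt} or selfish routing \cite{Ziedins}. Theorem~3 uses Poisson arrivals, constant holding times and a fixed order.

We borrow several standard ideas: deciding stability by saturation \cite{BF}, expanding a max-plus recursion over paths \cite{BCOQ}, and proving monotonicity by an inclusion property \cite{Mattson}. Randomized expiry is also a known defense against cache stampedes \cite{Vattani}.

\section{System Model for Content Refreshing}
\label{sec_model}

\subsection{Traffic Model}
There are $C$ items. Requests form a Poisson process of rate $\Lambda$, and each independently names item $c$ with probability $q_c>0$.

\subsection{Service Model}
One channel serves the requests in FIFO order. The age of a copy is measured from the start of the fetch that produced it. Item $c$ is \emph{stale} if its age is at least $W_c\ge0$, and \emph{fresh} otherwise. A request that finds its item stale at the start of service takes time $T_\mathrm{R}+T_\mathrm{D}$, for a fetch and then a delivery. Any other request takes time $T_\mathrm{D}$.

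All these times are independent, and $T_\mathrm{D}$ is exponential with rate $\muD$. The fetching time $T_\mathrm{R}$ has mean $1/\muR$ and is either exponential, as in \cite{Zhang}, or constant. Initially the queue is empty and all items are stale. Write $\bW=(W_1,\dots,W_C)$, and let $\bar D$ be the upper limit of the average sojourn time of the first $n$ requests.

\section{Service Capacity Analysis}
\label{sec_capacity}

In the \emph{saturated system}, a request is always waiting. Its long-run departure rate is the \emph{capacity} $\Lambda^*(\bW)$. Call the time from the end of a fetch to the start of the next a \emph{gap}. During a gap, deliveries end at rate $\muD$, so each stale item $c$ ends the gap at rate $\muD q_c$. If $\bar G$ is the long-run mean gap, then
\begin{equation}
\label{eq_gap}
\Lambda^*(\bW)=\frac{\muD\bar G}{1/\muR+\bar G}.
\end{equation}

\textbf{Theorem~1.} The capacity exists and is deterministic. Almost surely, $\bar D<\infty$ if $\Lambda<\Lambda^*(\bW)$ and $\bar D=\infty$ if $\Lambda>\Lambda^*(\bW)$. With $\rho(\bW)=\sum_c 1/(\muR W_c)$,
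\begin{equation}
\label{eq_bounds}
\max\left\{\frac{\muR\muD}{\muR+\muD},\ \muD\bigl(1-\rho(\bW)\bigr)\right\}\le\Lambda^*(\bW)\le\muD .
\end{equation}
For $C=1$, the capacity is given by (\ref{eq_gap}) with $\bar G=\E[(W_1-T_\mathrm{R})^+]+1/\muD$, and is nondecreasing in $W_1$.

\emph{Proof.} Give each request its own $T_\mathrm{R}$ and $T_\mathrm{D}$. Cut the request sequence into i.i.d.\ blocks, each ending with the first request that has $T_\mathrm{D}\ge\max_cW_c$. All items are stale when a block ends. Let $K$ be the size of a block, $S$ its duration in the saturated system, and $Y\ge S$ the sum of all its times $T_\mathrm{R}$ and $T_\mathrm{D}$. These variables have finite moments of all orders, and the renewal-reward theorem gives
\begin{equation}
\label{eq_block}
\Lambda^*(\bW)=\E[K]/\E[S].
\end{equation}

In the open system, the number $Q_m$ of requests left behind by block $m$ is an irreducible Markov chain. Generate the arrivals during the services of the next block by a Poisson process $\Pi$, run in cumulative service time. Then $|Q_{m+1}-Q_m|\le K+\Pi(Y)$, and $Q_{m+1}-Q_m=\Pi(S)-K$ whenever $K\le Q_m$. Hence the increments have uniformly bounded moments, and the drift tends to $d=\Lambda\E[S]-\E[K]$ as $Q_m\to\infty$. We apply the standard drift criteria \cite{MPW}.

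If $d<0$, Foster's criterion with the function $Q^2$ gives positive recurrence and a finite stationary mean. The integral of the queue length over the next block is at most $(Q_m+K+\Pi(Y))Y$, so the ergodic theorem gives $\bar D<\infty$. If $d>0$, the chain is transient, and the strong law for martingales gives $Q_m/m\to d$. The $n$-th request then leaves behind a number of requests proportional to $n$, all of which arrived during its sojourn. Thus $\bar D=\infty$.

In saturation, no service exceeds $T_\mathrm{R}+T_\mathrm{D}$. Item $c$ is fetched at rate at most $1/W_c$, so fetches occupy at most a fraction $\rho(\bW)$ of the time. This proves (\ref{eq_bounds}). For $C=1$, a gap consists of the remaining fresh time $(W_1-T_\mathrm{R})^+$ and an exponential time of rate $\muD$. \eop

We say that an \emph{anomaly} occurs if $\bW\le\bW'$ coordinatewise but $\Lambda^*(\bW)>\Lambda^*(\bW')$. At every request rate between the two capacities, relaxing the windows then changes the average delay from finite to infinite. By (\ref{eq_bounds}), the ratio of the capacities is at most $1+\muD/\muR$. It is also at most $1/(1-\rho(\bW'))$ when $\rho(\bW')<1$.

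\section{Multi-Source Anomaly with Constant Fetching Time}
\label{sec_constant}

\textbf{Theorem~2.} Let $C=3$, $q_1=q_2=q_3=1/3$ and $T_\mathrm{R}=1$. Then $\Lambda^*(2,3,4)\ge\muD/19$ for every $\muD$, whereas
\begin{equation}
\lim_{\muD\to\infty}\Lambda^*(2,w,4)=3\qquad\text{for each fixed } w\in(3,4].
\end{equation}

\emph{Proof.} We record the last three fetched items as a word, oldest first.

\emph{Windows $(2,3,4)$.} Take nine consecutive fetches, each with the gap that follows it, and suppose that these gaps total less than $1$. During these gaps, from the third on, an item with window $j$ is stale exactly when it is absent from the last $j-1$ fetches. The first three fetches must form $121$, $131$ or a permutation of $123$. The only possible transitions are
\[
123\to231\to312\to121\to213,\qquad 213\to131\to312,\qquad 213\to132\to321 .
\]
After $321$ no item is stale, so the next gap cannot end while the total is below $1$. Hence $321$ does not occur. It follows that $213$ occurs by the seventh fetch, and that its first occurrence is followed by item $1$.

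After $213$, items $1$ and $2$ are both stale and end the gap at equal rates. The nine gaps therefore total less than $1$ with conditional probability at most $1/2$, given the past. Thus $\bar G\ge1/18$, and (\ref{eq_gap}) gives the first claim.

\emph{Windows $(2,w,4)$.} Put $\eta=(w-3)/3$, $\nu=\muD/3$ and $\xi=e^{-\nu\eta}$. At the end of a fetch, call the system \emph{locked} if the two gaps inside the current word are shorter than $\eta$ and the word lies on the cycle
\[
121\to213\to131\to312\to121 .
\]
During the next $\eta$ time units, the times since the last three fetches began lie in $[1,2)$, $[2,3)$ and $[3,w)$. An item absent from the word has age at least $4$. So exactly one item is stale, namely the one that continues the cycle. The lock therefore survives the next fetch with probability at least $1-\xi$, and the gap has conditional mean between $(1-\xi)/\nu$ and $1/\nu$.

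We now bound the time needed to lock from any state. Item $1$ is stale after any fetch of another item, so with probability at least $1/3$ the last or the next fetch is of item $1$. After the word $111$ both other items are stale. Hence, with probability at least $2/3$, some item $x\ne1$ follows item $1$ within three more fetches.

Next, item $1$ follows $x$ after a gap shorter than $\eta$ with probability at least $(1-\xi)/3$. After that fetch, the third item $y$ is the only stale one for $\eta$ time units. With probability $1-\xi$ it is fetched within this time, and the word $x1y$ is locked. So the system locks within six fetches with probability at least $2(1-\xi)^2/27$.

As $\muD\to\infty$, the long-run fraction of unlocked fetches is therefore $O(\xi)$. Every gap has conditional mean at most $1+1/\nu$, because item $1$ is stale after at most one time unit. Hence $\bar G=1/\nu+O(\xi)$, and (\ref{eq_gap}) tends to $3$. \eop

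The longer window lets the fetches tile the time axis, after which some item is always stale and faster delivery is of almost no use. The shorter window makes two items compete for one slot, which breaks the tiling. The capacity ratio is at least $(1-o(1))\muD/57$, so the bound $1+\muD/\muR$ has the right order. Since $\rho(2,4,4)=1$, the condition $\rho(\bW')<1$ for a ratio bounded in $\muD$ cannot be relaxed to $\rho(\bW')\le1$. For $w>4$, the capacity is again linear in $\muD$ by (\ref{eq_bounds}).

\section{Multi-Source Anomaly with Exponential Fetching Time}
\label{sec_exponential}

Exponential fetches cannot tile the time axis, so a different mechanism is needed. We find it in a loss system and then embed that system in the cache.

\subsection{Loss Model}

An \emph{ordered loss system} has a list of servers with constant holding times $\bH=(H_1,H_2,\dots)$. Its arrivals, which we call \emph{ticks}, form a Poisson process. A tick is taken by the first free server in the list, and is lost if none is free. Let $B(\bH)$ be the stationary loss probability. A server is not affected by those after it.

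Consider first a \emph{head} consisting of one \emph{leader} with holding time $w+\delta$, followed by $k$ \emph{followers} with holding time $w$. We compare $\delta=1$ with a large value $\delta=\Delta$. For $\delta=1$, the leader can stay just ahead of the followers for many rounds and delay all of them. For $\delta=\Delta$, it drifts out of step. Long periods in which the head takes few ticks will turn out to be exponentially more likely with the \emph{faster} leader.

Choose the constants in the following order. Let $J=20$, take $\Delta>1$ with
\begin{equation}
\label{eq_Delta}
(72^J+6^J)e^{-5\Delta/6}\le72^{-4J},
\end{equation}
and let $k=\lceil50\Delta\rceil$. Take any $w\ge(J+1)\Delta$ so large that
\begin{equation}
\label{eq_sigma}
\sigma:=\bigl(3.5\,e^{2w/3}\bigr)^{-1/k}<\frac1{12\cdot72^{J+1}} .
\end{equation}
Put $s=\sigma^{9/10}$ and $\theta=-\ln s$, so that $\theta\le w/k$. For an integer $N\ge1$, let $T=N(w+3)$. Let $A=A_\mathrm{L}+A_\mathrm{F}$ be the number of ticks in $(0,T]$ taken by the leader and the followers. A subscript on $\E$ gives the tick rate. The letter $\kappa$ denotes positive constants that depend on neither $N$ nor the initial state.

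\subsection{Analysis of the Head}

\textbf{Lemma~1.} If $\delta=1$ and the head starts empty, then
\[
\E_1[s^A]\ge s^{(k+1)N}\,\frac{(4/e^2)^N}{e\sqrt N}.
\]

\emph{Proof.} The leader takes ticks at times $\ell_1=X_1$ and $\ell_{i+1}=\ell_i+w+1+X_{i+1}$, where the $X_i$ are i.i.d.\ unit exponentials. Let $g_i$ be the time from $\ell_i$ to the next tick. Let $E_i$ be the event that $g_i>1$ or that no tick lies in $[\ell_i+w+g_i,\ell_i+w+1]$. This event depends only on the ticks in the leader's $i$-th holding period. So the $E_i$ and the $X_i$ are all independent, and
\[
\Prob(E_i)=e^{-1}+\int_0^1e^{-g}e^{-(1-g)}\,dg=2/e .
\]

Let $t_1<t_2<\cdots$ be the ticks taken by followers. We claim that on $E_1\cap\dots\cap E_N$ we have $t_{ik+1}>\ell_{i+1}$ for $0\le i\le N$. This is clear for $i=0$. Among $k+1$ consecutive ticks $t_j$, two go to the same follower. By induction,
\[
t_{ik+1}\ge t_{(i-1)k+1}+w\ge\ell_i+g_i+w .
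\]
By $E_i$ and the definition of $\ell_{i+1}$, no tick lies in $[\ell_i+g_i+w,\ell_{i+1})$. The tick $\ell_{i+1}$ goes to the leader, so the claim follows.

If in addition $X_1+\dots+X_{N+1}>2N$, then $\ell_{N+1}>T$, and hence $A\le(k+1)N$. By Stirling's bound, this extra event has probability at least $e^{-2N}(2N)^N/N!\ge(2/e)^N/(e\sqrt N)$. \eop

\textbf{Lemma~2.} If $\delta=\Delta$, then from every initial state of the head,
\[
\E_1[s^A]\le\kappa\, s^{(k+1)N}e^{-0.65N}.
\]

\emph{Proof.} Let $\phi(t)$ be the first tick after $t$ that the leader does not take. We call $(t,\phi(t)]$ a \emph{wait}, and call a tick \emph{stolen} if the leader takes it during a wait. A \emph{short step} maps $t$ to $\phi(t)$, and a \emph{long step} maps $t$ to $\phi(t+w)$. Each step contains one wait. In Steps 1 and 2, the bounds hold conditionally on the past, starting from any stopping time.

\emph{Step 1: one wait.} A unit exponential $X$ satisfies $\E[e^{5X/6}]=6$ and $\E[e^{5X/6};X>w]=6e^{-w/6}\le1/2$. After the first stolen tick of a wait, each further one requires an inter-tick interval longer than $w$. Hence the length $Z_1$ of a wait satisfies
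\begin{equation}
\label{eq_wait}
\E[e^{5Z_1/6}]\le6\cdot\sum_{i\ge0}2^{-i}\cdot6=72 .
\end{equation}

\emph{Step 2: consecutive long steps.} Let $Z$ be the total wait in $J$ consecutive long steps, so that $\E[e^{5Z/6}]\le72^J$. Let $F$ be the event that at least two ticks are stolen in these waits, and on $F$ let $\ell<\ell'$ be the first two. The leader's free periods $X_1,X_2,\dots$ after the first stolen tick are i.i.d.\ unit exponentials. On $F$,
\[
\ell'-\ell=iw+U=i'(w+\Delta)+X_1+\dots+X_{i'}
\]
for some $0\le i<J$, $0\le U\le Z$ and $i'\ge1$.

Suppose that $Z<\Delta$ and $X_1+\dots+X_J<\Delta$. If $i'\ge i$, the right side is at least $iw+\Delta>iw+U$. If $i'<i$, it is less than $(i-1)w+(J+1)\Delta\le iw$. Both cases are impossible. By Markov's inequality and (\ref{eq_Delta}), $\Prob(F)\le72^{-4J}$.

The successive exponential intervals that make up the waits are i.i.d., and outside $F$ at most $J+1$ of them are used. Since $\E[e^{2X/3}]=3$, H\"older's inequality gives
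\[
\E[e^{2Z/3}]\le3^{J+1}+72^{4J/5}\,\Prob(F)^{1/5}\le3^{J+1}+1\le3.2^J .
\]
Split $r$ consecutive long steps into groups of $J$, and use (\ref{eq_wait}) for the remainder. The total time $\tau_r$ of these steps then satisfies
\begin{equation}
\label{eq_run}
\E[e^{2\tau_r/3}]\le72^J\bigl(3.2\,e^{2w/3}\bigr)^r .
\end{equation}

\emph{Step 3: the followers.} Let $t_1<t_2<\cdots$ be the ticks they take after time $0$, and put $t_j=0$ for $j\le0$. Between time $\max\{t_{j-1},t_{j-k}+w\}$ and time $t_j$, at most $k-1$ followers are busy. Since $\phi$ is nondecreasing,
\[
t_j\le\max\{\phi(t_{j-1}),\ \phi(t_{j-k}+w)\}.
\]
For a finite sequence $\pi$ of steps, let $\tau(\pi)$ be the time it reaches from $0$. Let $|\pi|$ be its number of short steps plus $k$ times its number of long steps. By induction, $t_j\le\tau(\pi)$ for some $\pi$ with $|\pi|\le j+k-1$. For $j=A_\mathrm{F}+1$ we have $t_j>T$, and so
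\[
\sigma^{A_\mathrm{F}+k}\le\sum_\pi\sigma^{|\pi|}e^{2(\tau(\pi)-T)/3}.
\]
A sequence with $m$ short steps has $m+1$ runs of long steps, some possibly empty. By (\ref{eq_wait}), (\ref{eq_run}) and the definition of $\sigma$,
\[
\sum_\pi\sigma^{|\pi|}\E[e^{2\tau(\pi)/3}]\le\sum_{m\ge0}(72\sigma)^m\Bigl[72^J\sum_{r\ge0}(3.2/3.5)^r\Bigr]^{m+1}.
\]
The bracket is at most $12\cdot72^J$, so the series converges by (\ref{eq_sigma}). Thus $\E_1[\sigma^{A_\mathrm{F}}]\le\kappa e^{-2T/3}$, and
\begin{equation}
\label{eq_followers}
\E_1[\sigma^{A_\mathrm{F}}]^{9/10}\le\kappa\bigl(s^k\,3.5^{0.9}e^{-1.8}\bigr)^N\le\kappa\,s^{kN}e^{-0.67N}.
\end{equation}

\emph{Step 4: the leader.} Its $j$-th tick $\ell_j$ is at most $j(w+\Delta)$ plus a sum of $j$ independent unit exponentials. Let $y=10\theta/(w+\Delta+2)$, so that $y\le10/k\le1/2$ and $e^{-2y}<1-y$. Since $\ell_{A_\mathrm{L}+1}>T$,
\[
\E_1[s^{10(A_\mathrm{L}+1)}]\le\sum_{j\ge1}s^{10j}\,\E[e^{y(\ell_j-T)}]\le e^{-yT}\sum_{j\ge1}\Bigl(\frac{e^{-2y}}{1-y}\Bigr)^j=\kappa e^{-yT}.
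\]
Therefore
\begin{equation}
\label{eq_leader}
\E_1[s^{10A_\mathrm{L}}]^{1/10}\le\kappa\,s^Ne^{N\theta\Delta/w}\le\kappa\,s^Ne^{0.02N}.
\end{equation}
By H\"older's inequality with exponents $10/9$ and $10$, $\E_1[s^A]$ is at most the product of (\ref{eq_followers}) and (\ref{eq_leader}). \eop

\subsection{Loss Probability Analysis}

The lemmas concern rare events. We now append servers that cause a loss only when such an event occurs.

\textbf{Theorem~3.} For all $\Gamma,\varepsilon>0$, there is an ordered loss system with Poisson arrivals and positive constant holding times $\bH$ with the following property. Multiplying $H_1$ by a suitable factor in $(1,1+\varepsilon]$ gives holding times $\bH'$ with $B(\bH)>\Gamma B(\bH')$.

\emph{Proof.} Take $w$ large enough that also $(w+\Delta)/(w+1)\le1+\varepsilon$, and let the tick rate be $s$. Let $O$ count the ticks in $(0,T]$ that pass the initially empty head with $\delta=1$. Let $O'$ count those that pass the stationary head with $\delta=\Delta$.

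On $(0,T]$, the density of the rate-$s$ process with respect to the unit-rate process is $s^{A+O}e^{(1-s)T}$. Hence
\[
M:=\E_s[s^{-O}]=e^{(1-s)T}\E_1[s^A],
\]
and the same identity holds for $M':=\E_s[s^{-O'}]\ge1$. Since $\ln(4/e^2)>-0.614$, Lemmas~1 and~2 give $M/M'\ge\kappa e^{0.03N}$. Moreover,
\[
\sum_{n\ge0}s^{-n}\Prob(O\ge n+1)=\frac{s(M-1)}{1-s},\qquad
\sum_{n\ge0}s^{-n}\Prob(O'\ge n)\le\frac{M'}{1-s}.
\]
So there is an $n$ with
\begin{equation}
\label{eq_n}
\Prob(O\ge n+1)\ge s\,(M/M'-1)\,\Prob(O'\ge n).
\end{equation}

Append $n$ servers with holding time $T$ to each head, and call the two systems $\bH$ and $\bH'$. Each new server takes at most one tick in $(0,T]$, so a loss occurs if $n+1$ ticks pass the head. In stationarity, the head of $\bH$ is empty at time $0$ with probability at least $e^{-s(w+1)}$. Thus
\[
sT\,B(\bH)\ge e^{-s(w+1)}\,\Prob(O\ge n+1).
\]
In $\bH'$, all new servers can be busy at time $T$ only if $O'\ge n$. Poisson arrivals see time averages, so $B(\bH')\le\Prob(O'\ge n)$. By (\ref{eq_n}), $B(\bH)/B(\bH')\ge\kappa e^{0.03N}/N$ for large $N$, which tends to infinity. \eop

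\subsection{Anomaly of the Refreshing Scheme}

\textbf{Theorem~4.} Let fetching and delivery times be exponential, and fix $\muR$ and any $\Gamma,\varepsilon,a>0$. There exist a finite catalog, popularities $(q_c)$, a rate $\muD\ge\muR$ and windows $W_c\ge a/\muR$ with the following property. Multiplying one window by a suitable factor in $(1,1+\varepsilon]$ gives windows $\bW'$ with
\[
\Lambda^*(\bW)>\Gamma\,\Lambda^*(\bW').
\]

\emph{Proof.} Scale time so that $\muR=1$. Take $\bH$ and $\bH'$ from Theorem~3, scaled to unit tick rate.

\emph{Step 1: making all holding times at least $a$.} Consider $m$ servers with holding time $a$, fed by the ticks. Their stationary overflow stream has rate $\beta_m$, which tends to $0$ by Erlang's formula. We claim that, after all times are multiplied by $\beta_m$, this stream converges in law to a unit Poisson process.

Cut the tick process into i.i.d.\ cycles, each ending when a time $a$ has passed since the latest tick. The servers are empty at these times, and the cycles do not depend on $m$. Let $V$ be the number of overflows in a cycle. Then $1-\Prob(V\ge1)/\E[V]$ is the fraction of overflows that are followed by another in the same cycle.

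In a stationary Erlang loss system, given the number of busy servers, the residual holding times are independent and have the equilibrium distribution \cite{Takacs}. So at a typical overflow they are $m$ independent uniform variables on $(0,a)$, independent of the future ticks. Let $u>0$ be the time to the next tick, and let $j<\infty$ be the number of ticks left in the cycle. Their joint law does not depend on $m$. With probability tending to $1$, at least $j$ servers are released within time $u$, and then the cycle has no further overflow.

Hence $\Prob(V\ge1)\sim\E[V]\to0$. Cycles with overflows thus form a Bernoulli sequence of vanishing rate, and each contains just one overflow with probability tending to $1$. The law of large numbers for the cycle lengths proves the claim.

Put these $m$ servers in front of the system $\bH/\beta_m$. In rescaled time, the number of losses in $[0,1]$ depends on the finitely many overflow points since the last interval before $0$ that is free of points and longer than $\max_cH_c$. It is almost surely a continuous function of the stream at the Poisson limit. It is bounded by the number of points in $[0,1]$, which is uniformly integrable because it converges in law and its mean is always $1$.

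So the combined system has loss probability $\beta_m(B(\bH)+o(1))$, and likewise for $\bH'$. For large $m$, all holding times are at least $a$ and the ratio still exceeds $\Gamma$. Rename the combined systems $\bH$ and $\bH'$, and let $C_0$ be their number of servers.

\emph{Step 2: embedding in a cache.} Give items $1,\dots,C_0$ the windows $\bH$ or $\bH'$, and give item $C_0+1$ the window $0$. Let $q_c$ be proportional to $\gamma^c$, let $\muD=\gamma^{-C_0-1}$, and let $\gamma\to0$.

The saturated system regenerates at the end of each fetch longer than all windows. The number of fetches per cycle is geometric, and its law does not depend on $\gamma$. Item $C_0+1$ is always stale, so each gap is dominated by an exponential variable of rate $\muD q_{C_0+1}\to\infty$.

Fix the fetch durations of a cycle. Almost surely, no sum of consecutive durations equals a window. By induction over the cycle, with probability tending to $1$, each fetch goes to the lowest-numbered item that would be stale if all gaps were zero. With zero gaps, the starts of the fetches are unit Poisson ticks, and item $c\le C_0$ is fresh exactly when server $c$ is busy. The fetches of item $C_0+1$ are then the lost ticks.

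By dominated convergence and the renewal-reward theorem, the fetching rate of item $C_0+1$ tends to the loss probability. This rate equals $q_{C_0+1}\Lambda^*$, since every request for that item triggers a fetch. The ratio of the two capacities therefore tends to $B(\bH)/B(\bH')$. Fix $\gamma<1$ for which it exceeds $\Gamma$.

\emph{Step 3: removing the zero window.} Replace item $C_0+1$ by $h$ items, each with popularity $q_{C_0+1}/h$ and window $a$. The duration $S$ of a block in (\ref{eq_block}) is unchanged unless the block requests one of the new items twice. This has probability tending to $0$ as $h\to\infty$. Since $S\le Y$, both capacities converge to their previous values, and a large $h$ completes the proof. \eop

With $a=2$, all windows satisfy the constraint $W_c\ge1/\muR+1/\muD$ imposed in \cite{Zhang}. The construction is extremely large, and we do not claim that such losses are typical or that they contradict the simulations reported there. It does imply that no formula monotone in the windows can approximate the capacity within a constant factor on all instances.

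\section{Refreshing Window Randomization}
\label{sec_random}

Both anomalies depend on the exact timing of expiries. Suppose instead that each fetch of item $c$ draws an independent exponential window with mean $W_c>0$.

\textbf{Theorem~5.} With exponential windows and either fetching-time model, the saturated throughput $\Lambda^*(\bW)$ again separates finite from infinite average delay. It is nondecreasing in every $W_c$.

\emph{Proof.} Equivalently, item $c$ has a Poisson clock of rate $1/W_c$, and a copy is stale once the clock has rung since its fetch began. Let each request carry its own clock segments for its fetch and its delivery, and use further independent segments in idle periods. End a block with the first request during whose delivery every clock rings. The proof of the threshold in Theorem~1 then applies unchanged.

Let $\bW\le\bW'$. Give the two saturated systems the same requests and the same times $T_\mathrm{R}$ and $T_\mathrm{D}$. Obtain each clock segment for $\bW'$ by thinning the corresponding segment for $\bW$. Let $\mathcal F_n$ and $\mathcal F'_n$ be the sets of fresh items when request $n$ starts service. We show by induction that $\mathcal F_n\subseteq\mathcal F'_n$.

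If both systems fetch, or neither does, they run through the same segments. Every ring in the second system is then a ring in the first, so the inclusion persists. Otherwise only the first system fetches. It gains an item that is already in $\mathcal F'_n$, and its extra segment can only remove items. The common delivery again preserves the inclusion. Thus no request takes longer under $\bW'$ than under $\bW$. \eop

The price is a weaker freshness guarantee. A copy still counts as fresh at age $t$ with probability $e^{-t/W_c}$, so its age at the start of a direct delivery is no longer bounded.

\section{Conclusions and Future Work}
\label{sec_conclusions}

With several items on one channel, a longer refreshing window can turn a stable queue into an unstable one. The loss of capacity is unbounded for three items with constant fetching time, and over large catalogs with exponential fetching time. Keeping $\sum_c1/(\muR W_c)$ well below one limits the loss, and exponential windows remove it. It remains open how many items an anomaly needs under exponential fetching, and whether one can occur there with equal popularities. It is also open whether the average delay for a single item is monotone in the window at every stable load.

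\end{document}
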